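# Sparsifying vector-valued generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x)=h_1(A_1x)^2+\cdots+h_m(A_mx)^2$ with $A_i\in\mathbb R^{k\times n}$, where each $h_i:\mathbb R^k\to\mathbb R_+$ is auto-Lipschitz and lower $\theta$-homogeneous for some $0<\theta\le1$. For $k=1$, Jambulapati, Lee, Liu, and Sidford obtained sparsifiers of near-linear size for every $\theta$. We show that their theorem does not extend to large $k$, and we find the bound that replaces it. Fix $\theta$ and the constants in the hypotheses, and ask for relative error $\varepsilon\le1/72$ over a polynomially bounded range of values of $F$. For $C\log^3(n/\varepsilon)\le k\le n$, the worst-case number of terms is
$$\frac n{\varepsilon^2}\,\min\Big\{k,\ \max\big\{\sqrt n,\ n^\theta k^{1-2\theta}\big\}\Big\},$$
up to powers of $\log(n/\varepsilon)$. For $k=n$, the exponent of $n$ is $\max\{3/2,\,2-\theta\}$. Thus non-convex losses obey the known bound for squares of norms exactly when $\theta\ge1/2$. The upper bound is an existence result, and its sampling weights come from a variational problem for Gaussian channels.

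## 1 Introduction

In a generalized linear model (GLM), each data point contributes a loss that depends on one linear measurement of the parameter $x\in\mathbb R^n$. With multiple outputs or grouped observations, the loss depends on several measurements. The objective then has the form
$$F(x):=\sum_{i=1}^m h_i(A_ix)^2,\qquad A_i\in\mathbb R^{k\times n},\quad h_i:\mathbb R^k\to\mathbb R_+ .\tag{1.1}$$
Given $0<s_{\min}<s_{\max}$, we call $\tilde F(x)=\sum_iw_ih_i(A_ix)^2$, with $w\in\mathbb R_+^m$, an *$\varepsilon$-approximation on $[s_{\min},s_{\max}]$* if
$$|F(x)-\tilde F(x)|\le\varepsilon F(x)\quad\text{whenever}\quad s_{\min}\le F(x)\le s_{\max}.$$
Its *size* is the number of nonzero weights.

Jambulapati, Lee, Liu, and Sidford [JLLS24] found two hypotheses that guarantee approximations of size nearly linear in $n$ when $k=1$. They formulate both hypotheses for every $k$, but treat only the scalar case. We determine what the hypotheses imply in higher dimensions.

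### 1.1 Hypotheses and results

The hypotheses on $h:\mathbb R^k\to\mathbb R_+$ involve parameters $L\ge1$, $c>0$, and $0<\theta\le1$.

- **(P1)** ($L$-auto-Lipschitz) $|h(z)-h(z')|\le L\,h(z-z')$ for all $z,z'$.
- **(P2)** (Lower $\theta$-homogeneous) $h(\lambda z)\ge c\lambda^\theta h(z)$ for all $z$ and all $\lambda\ge1$.

Norms satisfy them with $\theta=1$. Non-convex examples include $\sum_j|z_j|^\theta$, its analog for singular values, and the sparse coding cost $\min\{\sum_j|y_j|^\theta:Vy=z\}$ of a spanning dictionary $V$.

Define
$$D_\theta(n,k):=\min\Big\{k,\ \max\big\{\sqrt n,\ n^\theta k^{1-2\theta}\big\}\Big\}.$$

**Theorem 1.1 (Lower bound).** *There is a universal constant $C$ such that the following holds. Let $0<\theta\le1$, $0<\varepsilon\le1/72$, and $C\log^3(n/\varepsilon)\le k\le n$. There is a sum (1.1) satisfying (P1) and (P2) with $L=c=1$ for which every $\varepsilon$-approximation, on any range, has size at least*
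$$\frac{n\,D_\theta(n,k)}{C\varepsilon^2\log^4(n/\varepsilon)}.$$
*The $A_i$ are coordinate projections, and $h_i(tz)=|t|^\theta h_i(z)$ for all real $t$.*

The second theorem shows that this example is extremal up to logarithmic factors.

**Theorem 1.2 (Upper bound).** *Let $n\ge2$, $1\le k\le n$, and $0<\varepsilon<1/2$. If every $h_i$ satisfies (P1) and (P2), then $F$ has an $\varepsilon$-approximation on $[s_{\min},s_{\max}]$ of size*
$$O_{L,c,\theta}\!\left(\frac{n\,D_\theta(n,k)}{\varepsilon^2}\,\log\Big(\frac{2s_{\max}}{s_{\min}}\Big)(\log S)^{O(1)}\right),\qquad S:=\frac n\varepsilon\log\Big(\frac{2s_{\max}}{s_{\min}}\Big).$$

If the $h_i$ are homogeneous of a common degree, an approximation on $[1,2]$ is valid on all of $\mathbb R^n$, and the dependence on the range disappears.

For $k=n$, fixed $L,\theta$ and $c\le1$, and $s_{\max}/s_{\min}\le\mathrm{poly}(n/\varepsilon)$, the two theorems give the optimal size
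$$\tilde\Theta\big(n^{\max\{3/2,\;2-\theta\}}/\varepsilon^2\big)$$
in the parameter range of Theorem 1.1. For scalar losses, $\theta$ affects only a constant factor. Here it enters the exponent once $\theta<1/2$.

We do not give an efficient algorithm for Theorem 1.2. We also do not address whether its factor $\log(s_{\max}/s_{\min})$ is necessary.

### 1.2 Discussion of earlier work

**Scalar losses.** Near-linear sparsifiers for $\ell_p$ losses with $p\le2$ are classical; see [BLM89] and the references in [JLLS24]. General $M$-estimators were studied in [MMWY22] before the near-linear bound of [JLLS24]. Li, Wang, and Woodruff [LWW21] proved that $\tilde\Omega(n/\varepsilon^2)$ sampled rows are needed for $\ell_p$ with $1\le p<2$ and $n\gtrsim\log(1/\varepsilon)$. Like them, we obtain the factor $\varepsilon^{-2}$ from orthogonal sign patterns.

**Norms.** The closest result is in [JLLS23]. When the $h_i$ are seminorms, that paper gives the upper bounds $\tilde O(nk/\varepsilon^2)$ and $\tilde O(n^{3/2}/\varepsilon^2)$, and near-linear bounds under uniform smoothness. See [Ovs26] for block $\ell_p$ norms. The endpoint $\theta=1$ of Theorem 1.1 matches the two general bounds.

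Our main concern is $\theta<1$. The proofs in [JLLS23] use linear functionals and concentration for log-concave measures, both of which rely on convexity. Theorem 1.2 extends the $n^{3/2}$ bound to all $\theta\ge1/2$, and Theorem 1.1 shows that it fails for all $\theta<1/2$.

**Techniques.** The null space inequality in Section 2.1 is standard in compressed sensing [FPRU10]. Section 3 combines Lewis' determinant optimization [Lew79] with the convex envelope description of maximal correlation [AGKN13]. Eldan [Eld20] gives related decompositions of measures, and ellipsoids for non-convex bodies appear in [BBP95, LMP99]. Isolating a linear part by combining noise operators, as in Section 4, is the idea behind Pisier's $K$-convexity estimate [Pis89].

### 1.3 Importance sampling without convexity

To analyze sampling, we must cover $B=\{F\le1\}$, for each $\ell\le n$, by $e^{O(\ell)}$ cells on which the losses vary little. We first choose coordinates in which $B$ is covered by $e^{O(\ell)}$ Euclidean balls of radius $O(\sqrt\ell)$. The main task is then to bound the losses at a standard Gaussian vector.

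A point of $B$ carries about $\ell$ bits in these coordinates, so one hopes to build the Gaussian from about $n/\ell$ points of $B$. Placing it in a multiple of the convex hull of $B$ does not suffice, because an average of many points of $B$ can have a large loss.

Section 3 therefore produces $\tilde O(n/\ell)$ random points of $B$ whose covariances sum to at least the identity. Each has the further property that no function of it can be predicted well after Gaussian noise is added.

Section 4 takes logarithmically many copies of such a point and moves their coefficients so that, among the low-order cumulants of the sum, only the second changes. The unpredictability makes the remaining error negligible. This simulates the addition of Gaussian noise using few points of $B$.

### 1.4 Preliminaries

We write $|x|$ for the Euclidean norm, $B_2$ for its unit ball, and $g$ for a standard Gaussian vector independent of the other variables. Logarithms are natural. Constants in $\lesssim$ are universal through Section 3, and may depend on $\theta$ afterwards.

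**Definition 1.3.** A *$\theta$-gauge* is a function $N:\mathbb R^n\to\mathbb R_+$ such that
$$N(x+y)\le N(x)+N(y),\qquad N(tx)\le|t|^\theta N(x)\quad\text{for }|t|\le1 .$$

A gauge is even and satisfies (P1) and (P2) with $L=c=1$. Expanding in a basis shows that it is continuous and grows at most linearly. Its zero set is a subspace, whose codimension we call its *rank*. Sums, maxima, $\ell_2$-sums, and compositions with linear maps preserve the class of $\theta$-gauges.

**Lemma 1.4.** *If $h$ satisfies (P1) and (P2), there is a $\theta$-gauge $\bar h$ with $\bar h\le(L/c)h$ and $|h(z)-h(z')|\le\bar h(z-z')$.*

*Proof.* Let $\bar h(z)$ be the supremum of $t^{-\theta}|h(z'+tz)-h(z')|$ over $0<t\le1$ and $z'\in\mathbb R^k$. Each such quantity is at most $Lt^{-\theta}h(tz)\le(L/c)h(z)$. Translating $z'$ shows that $\bar h$ is even and subadditive. The remaining claims follow from the definition. ∎

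For a pseudometric $d$, let $\mathcal N(B,d,t)$ be the least number of sets of diameter at most $t$ that cover $B$. If $d(x,y)=N(x-y)$ for a $\theta$-gauge $N$, then
$$\mathcal N(\{N\le R\},d,t)\le(8R/t)^{n/\theta},\qquad0<t\le R.\tag{1.2}$$
This is the usual packing argument on $\mathbb R^n/\ker N$, since $\{N\le t/4\}\supseteq(t/8R)^{1/\theta}\{N\le2R\}$.

We use basic information theory [CT06] and four standard results.

- **Gaussian concentration** [LT11]. If $\phi$ is $\Lambda$-Lipschitz, then $\mathbb P(\phi(g)>\mathbb E\phi(g)+\Lambda t)\le e^{-t^2/2}$.
- **Dudley's bound** [Tal14, §2.2]. Let $(X_x)_{x\in\Omega}$ be a Rademacher process that vanishes at some point, and let $d$ be its $L_2$ distance. For $q\ge1$, $\|\sup_x|X_x|\|_{L_q}\lesssim\sqrt q\int_0^\infty\sqrt{\log\mathcal N(\Omega,d,t)}\,dt$.
- **Matrix Chernoff** [Tro12]. Let $0\preceq X_a\preceq\mathrm{Id}$ be independent $n\times n$ matrices with $\sum_a\mathbb EX_a\succeq\mu\,\mathrm{Id}$. Then $\sum_aX_a\succeq\frac\mu2\mathrm{Id}$ with probability at least $1-ne^{-\mu/8}$.
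- **Restricted isometries** [BDDW08]. For integers $s,J\ge1$, there is a $b\times J$ matrix $V$ with $b\lesssim s\log(2J)$ and $\frac12|y|\le|Vy|\le\frac32|y|$ for every $s$-sparse $y$.

## 2 The lower bound

### 2.1 Gauges with one expensive direction

**Lemma 2.1.** *Let $s\ge144$ be an integer, and put $R:=s^{1-\theta/2}/6\ge2$ and $J:=\lfloor R^2\rfloor$. For some $b\lesssim s\log s$, there are vectors $u_1,\dots,u_J\in\mathbb R^b$ and $\theta$-gauges $p_0,\dots,p_J$, homogeneous of degree $\theta$, such that*
$$p_i(u_i)=R,\qquad p_i(u_j)=1\quad(0\le i\le J,\ j\ne i).$$

*Proof.* Let $u_1,\dots,u_J$ be the columns of a restricted isometry $V$ of order $s$. After decreasing $b$, we may assume that they span $\mathbb R^b$. Write $\|y\|_\theta=(\sum_j|y_j|^\theta)^{1/\theta}$.

Suppose $Vy=0$. Split $y$ into blocks $y^0,y^1,\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $|y^l|\le s^{1/2-1/\theta}\|y^{l-1}\|_\theta$ for $l\ge1$, and so
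$$\|y\|_\infty\le|y^0|\le3\sum_{l\ge1}|y^l|\le3s^{1/2-1/\theta}\|y\|_\theta .$$
Hence $\|y\|_\theta^\theta\ge2R\|y\|_\infty^\theta$, which gives
$$\sum_{j\ne i}|y_j|^\theta\ge R|y_i|^\theta\qquad\text{for every }i.\tag{2.1}$$

Define
$$p_0(z):=\min_{Vy=z}\sum_j|y_j|^\theta,\qquad p_i(z):=\min_{Vy=z}\Big(R|y_i|^\theta+\sum_{j\ne i}|y_j|^\theta\Big).$$
These are homogeneous $\theta$-gauges. Every representation of $u_i$ has the form $e_i+y$ with $Vy=0$. By (2.1), its cost in $p_i$ is at least $R(|1+y_i|^\theta+|y_i|^\theta)\ge R$, so $p_i(u_i)=R$. The same argument gives $p_0(u_j)=1$. Finally, $p_0(u_j)\le p_i(u_j)\le1$ for $j\ne i$. ∎

### 2.2 Losses indexed by lines

Let $M$ be the largest power of two with $M\le(72\varepsilon)^{-2}$, and let $H$ be a Hadamard matrix of order $M$. Take a prime $q\ge8\log(2M)$, and set $t:=\lfloor q/(8\log 2M)\rfloor$.

The greedy construction gives at least $e^{q/8}\ge(2M)^t$ words in $\{0,1\}^q$ at pairwise distance at least $q/4$. Keep a set $\mathcal Y$ of $(2M)^t$ words. Label them bijectively by the vectors $\chi_y\in\{\pm1\}^{tM}$ obtained by concatenating $t$ rows of $H$, each with an arbitrary sign.

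For $i\in[J]$ and $j\in[tM]$, define a function of blocks $z_{a,e}\in\mathbb R^b$, where $a\in\mathbb F_q$ and $e\in\{0,1\}$:
$$h_{ij}(z):=\max\Big\{\sum_{a,e}p_i(z_{a,e}),\ \ \frac43\max_{y:\,\chi_y(j)=1}\sum_ap_i(z_{a,y_a}),\ \ 2\sum_{a,e}p_0(z_{a,e}),\ \ 2\max_{a,e}p_i(z_{a,e})\Big\}.$$
This is a $\theta$-gauge that is homogeneous of degree $\theta$.

The variable $x\in\mathbb R^{2bq^2}$ has two blocks at each point of $\mathbb F_q^2$. For each of the $q^2$ non-vertical lines $\lambda$, let $A_\lambda x\in\mathbb R^{2bq}$ list the blocks on $\lambda$, indexing its points by their first coordinate. Put
$$F(x):=\sum_{\lambda,i,j}h_{ij}(A_\lambda x)^2 .$$

**Lemma 2.2.** *Every $\varepsilon$-approximation of $F$ keeps at least half of its $q^2JtM$ terms.*

*Proof.* By homogeneity, the approximation holds at every $x$ with $F(x)>0$. Fix $\lambda$ and $i$. For $y\in\mathcal Y$, let $x^y$ have $u_i$ in the blocks $(a,y_a)$ of $\lambda$, and zero elsewhere. The values $h_{i'j}(A_{\lambda'}x^y)$ are as follows.

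| | $i'=i$ | $i'\ne i$ |
|---|---|---|
| $\lambda'=\lambda$ | $\frac43qR$ if $\chi_y(j)=1$, otherwise $qR$ | $2q$ |
| $\lambda'$ meets $\lambda$ in one point | $2R$ | $2$ |
| $\lambda'$ is disjoint from $\lambda$ | $0$ | $0$ |

The first entry uses $q,R\ge2$ and the fact that distinct words agree in at most $3q/4$ positions. Since $J\le R^2$, summing the squares gives $F(x^y)\le14\,tMq^2R^2$.

Only the first entry depends on $y$. Let $v_j:=w_{\lambda ij}-1$, and choose $y'$ with $\chi_{y'}=-\chi_y$. Subtracting the approximation errors at $x^y$ and $x^{y'}$ gives
$$\tfrac79q^2R^2\langle v,\chi_y\rangle\le28\varepsilon\,tMq^2R^2 .$$
Thus $\langle v,\chi_y\rangle\le36\varepsilon tM$ for all $y$.

Split $v$ into blocks $v^1,\dots,v^t$ of length $M$. If $n_l$ weights vanish in block $l$, then
$$\|Hv^l\|_\infty\ge|v^l|\ge\sqrt{n_l}\ge n_l/\sqrt M.$$
Choosing the best signed row in every block, we obtain $\sum_ln_l\le36\varepsilon\sqrt M\cdot tM\le tM/2$. This holds for each pair $(\lambda,i)$. ∎

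*Proof of Theorem 1.1.* Write $\mathcal L=\log(n/\varepsilon)$, $n'=n/(C\mathcal L^3)$, and $k'=k/(C\mathcal L^3)$, so that $1\le k'\le n'$. There are real numbers $q_0,s_0\ge1$ with
$$q_0s_0\le k',\qquad q_0^2s_0\le n',\qquad q_0s_0^{1-\theta}=D_\theta(n',k').$$
If $k'\le\sqrt{n'}$, take $(q_0,s_0)=(k',1)$. Otherwise take the better of $(\sqrt{n'},1)$ and $(n'/k',\,k'^2/n')$.

Use the construction with $s=\lceil144s_0\rceil$ and a prime $q\in[20\mathcal Lq_0,40\mathcal Lq_0]$. Then $t\gtrsim q_0$ and $b\lesssim s_0\mathcal L$. For large $C$, we have $2bq\le k$ and $2bq^2\le n$.

Place $\lfloor n/(2bq^2)\rfloor$ copies on disjoint coordinates, padding each loss with coordinates that it ignores. Lemma 2.2 applies to each copy. The number of retained terms is therefore at least a constant times
$$\frac{nJtM}{b}\gtrsim\frac{n\,q_0s_0^{1-\theta}}{\varepsilon^2\mathcal L}\gtrsim\frac{n\,D_\theta(n,k)}{\varepsilon^2\mathcal L^4}.$$
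The last step uses $D_\theta(n/a,k/a)\ge D_\theta(n,k)/a$ for $a\ge1$. ∎

## 3 Ellipsoids from Gaussian channels

**Definition 3.1.** A finitely supported random vector $\xi\in\mathbb R^n$ is *masked* if every function $f$ with $\mathbb Ef(\xi)=0$ satisfies
$$\big\|\mathbb E[f(\xi)\mid\xi+g]\big\|_{L_2}\le\tfrac12\|f(\xi)\|_{L_2}.$$

The inequality extends coordinatewise to vector-valued $f$. It also implies $\operatorname{Cov}\xi\preceq\mathrm{Id}$. Indeed, if $\langle u,\xi\rangle$ has variance $v$ for a unit vector $u$, its squared correlation with $\langle u,\xi+g\rangle$ is $v/(1+v)$, which must be at most $1/4$.

**Theorem 3.2.** *Suppose $B_2\subseteq B\subseteq\rho B_2$ in $\mathbb R^n$, and let $1\le\ell\le n$. After an invertible linear change of coordinates, both of the following hold.*

1. *$B$ is covered by at most $e^{12\ell}$ Euclidean balls of radius $13\sqrt\ell$.*
2. *There are masked vectors $\xi_1,\dots,\xi_T$ with values in $B$ such that $\sum_a\operatorname{Cov}\xi_a\succeq\mathrm{Id}$ and $T\lesssim(n/\ell)\log^2(2n\rho)$.*

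### 3.1 A modified capacity

Let $P\succ0$, and let $\nu$ be a finitely supported probability measure on $B$. Write $\mathsf H(\nu)$ for its entropy. Write $\mathsf I_P(\nu)$ for the mutual information between $\xi\sim\nu$ and $Y=P^{1/2}\xi+g$.

For $\Delta\succeq0$,
$$\mathsf I_P(\nu)\le\mathsf I_{P+\Delta}(\nu)\le\mathsf I_P(\nu)+\tfrac12\operatorname{tr}(\Delta\operatorname{Cov}\nu).\tag{3.1}$$
Indeed, an observation with precision $P+\Delta$ is equivalent to two conditionally independent observations with precisions $P$ and $\Delta$. The second carries information at most $\frac12\operatorname{tr}(\Delta\operatorname{Cov}\nu)$, by the Gaussian maximum entropy bound.

Define
$$\Psi_P(\mu):=\mathsf H(\mu)+\min\sum_u\pi_u\big(4\,\mathsf I_P(\nu_u)-\mathsf H(\nu_u)\big),\qquad\mathcal C(P):=\sup_\mu\Psi_P(\mu).$$
The supremum is over finitely supported $\mu$ on $B$. The minimum is over finite mixtures $\mu=\sum_u\pi_u\nu_u$, and it is attained by compactness and Carathéodory's theorem.

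If $U$ is the mixture label, the objective equals $\mathsf I(\xi;U)+4\,\mathsf I(\xi;Y\mid U)$. In particular, $\mathsf I_P(\mu)\le\Psi_P(\mu)\le4\,\mathsf I_P(\mu)$.

Let $\mathcal M_P$ be the set of measures $\nu$ on $B$ for which $P^{1/2}\xi$ is masked.

**Lemma 3.3.** *For $\Delta\succeq0$,*
$$\mathcal C(P)\le\mathcal C(P+\Delta)\le\mathcal C(P)+2\sup_{\nu\in\mathcal M_P}\operatorname{tr}(\Delta\operatorname{Cov}\nu).$$

*Proof.* Let $\nu$ be a component of positive weight in an optimal mixture, and let $f$ have mean zero under $\nu$. For small $t$, split $\nu$ equally into the measures $(1\pm tf)\nu$. Up to the weight of $\nu$, the objective changes by
$$\frac{t^2}2\Big(\mathbb Ef(\xi)^2-4\,\mathbb E\big(\mathbb E[f(\xi)\mid Y]\big)^2\Big)+O(t^4).$$
The two terms come from the information that $\xi$ and $Y$, respectively, carry about the new sign. Optimality thus forces $\nu\in\mathcal M_P$.

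For the upper bound, use the same mixture at $P+\Delta$ and apply (3.1). The lower bound follows directly from (3.1). ∎

It follows that $\mathcal C$ is continuous. We also have $\mathcal C(P)\le2\rho^2\|P\|$.

**Lemma 3.4.** *If $K\ge\max\{1,\mathcal C(P)\}$, then $P^{1/2}B$ is covered by at most $e^{4K}$ balls of radius $7\sqrt K$.*

*Proof.* Otherwise it contains $\lfloor e^{4K}\rfloor+1$ points at pairwise distance more than $7\sqrt K$. Choose one uniformly and add $g$. Nearest-point decoding fails with probability at most $e^{4K}e^{-49K/8}<1/2$. By Fano's inequality, the mutual information is at least $2K-\log2>K$, a contradiction. ∎

### 3.2 The variational problem

*Proof of Theorem 3.2.* Set $\eta:=\ell/(18n\log(98n\rho^2))\le1/18$, and consider
$$\mathcal E(P):=\mathcal C(P)-\eta\log\det P .$$
At $P_0=\mathrm{Id}/(2\rho^2)$, we have $\mathcal E(P_0)\le1+\eta n\log(2\rho^2)$.

Suppose $\mathcal E(P)\le\mathcal E(P_0)$, and put $K=\max\{1,\mathcal C(P)\}$. Comparing volumes in Lemma 3.4 gives
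$$\log\det P\le8K+n\log(49K)\le9K+n\log(49n).$$
Hence $K\le1+\ell/18+K/2$, and so $K\le3\ell$.

On this sublevel set, $\|P\|$ is bounded by Lemma 3.4, since $B\supseteq B_2$. Also, $\det P$ is bounded away from zero, since $\mathcal C\ge0$. Therefore $\mathcal E$ has a minimizer. Change coordinates so that the minimizer is $\mathrm{Id}$. Lemma 3.4 then gives the first assertion.

Compare $\mathcal E(\mathrm{Id}+t\Delta)$ with $\mathcal E(\mathrm{Id})$ as $t\downarrow0$. By Lemma 3.3,
$$\sup_{\nu\in\mathcal M_{\mathrm{Id}}}\operatorname{tr}(\Delta\operatorname{Cov}\nu)\ge\frac\eta2\operatorname{tr}\Delta\qquad\text{for all }\Delta\succeq0 .$$
By the minimax theorem, the closed convex hull of these covariances contains a matrix $\succeq\frac\eta2\mathrm{Id}$. Some finite convex combination is therefore $\succeq\frac\eta4\mathrm{Id}$.

Draw $T=\lceil32\log(2n)/\eta\rceil$ measures independently from this combination. Their covariances are at most $\mathrm{Id}$, so matrix Chernoff gives the second assertion with positive probability. ∎

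## 4 Gaussian smoothing of gauges

We next bound a gauge everywhere in terms of its values on masked vectors.

**Theorem 4.1.** *Let $\xi_1,\dots,\xi_T\in\mathbb R^n$ be masked, with $\sum_a\operatorname{Cov}\xi_a\succeq\mathrm{Id}$. Let $N$ be a $\theta$-gauge of rank at most $k\le n$, and put*
$$\beta^2:=\sum_a\mathbb EN(\xi_a)^2,\qquad\phi(v):=\mathbb EN(v+g).$$
*Then*
$$\sup_v|\nabla\phi(v)|\lesssim\beta\log^3(2nT),\qquad\mathbb EN(g)\lesssim\beta\sqrt{\min\{k,T\}}\,\log^6(2nT).$$

Since $|N(v+g)-N(v)|\le N(g)$, the function $\phi$ is smooth with bounded derivatives. Write $\Lambda:=\sup|\nabla\phi|$. We will use
$$|\phi(v)-\phi(v')|\le N(v-v'),\qquad|N-\phi|\le\mathbb EN(g),\qquad N(v)\le2\,\mathbb EN(g)+\Lambda|v|.\tag{4.1}$$
Throughout this section, $\lambda:=4^{1/\theta}$ and $r:=\lceil C_\theta\log(2nT)\rceil$, with $C_\theta$ sufficiently large.

### 4.1 Isolating the linear part

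Let $G$ be a centered Gaussian whose covariance is a multiple of the identity. For $|t|\le1$, define $U_t\psi(z)=\mathbb E\psi(tz+\sqrt{1-t^2}\,G)$. If $\psi=\sum_l\psi_l$ is the Hermite expansion with respect to $G$, then $U_t\psi=\sum_lt^l\psi_l$.

**Lemma 4.2.** *Let $\delta:=1/(512r^4)$. There is a smooth path $t:[0,\delta]\to[-\frac12,\frac12]^{2r}$ whose velocity $\alpha=\dot t$ satisfies $\sum_i|\alpha_i|\le64r^3$ at every time. Moreover, at every time and for every square-integrable, possibly vector-valued, $\psi$,*
$$\Big\|\sum_i\alpha_iU_{t_i}\psi-\psi_1\Big\|_{L_2}\le64r^34^{-r}\,\|\psi-\mathbb E\psi\|_{L_2}.\tag{4.2}$$

*Proof.* For distinct nodes $t_i$, let $Q_i$ be the Lagrange polynomials, and put $\alpha_i(t)=Q_i'(0)$. Then $\sum_i\alpha_it_i^l$ equals $1$ for $l=1$, and vanishes for all other $0\le l<2r$. So (4.2) will follow from the bounds on $\alpha$ and $t$.

Start at $t_i^0=(i-\frac12)/(2r)$, for $-r<i\le r$. At these nodes,
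$$|Q_i(0)|=\frac{\prod_{j=1}^r(j-\frac12)^2}{|i-\frac12|\,(r-i)!\,(r+i-1)!}\le1,$$
because the numerator is at most $\frac12(r-1)!\,r!$.

Now let each node move by at most $1/(16r^2)$. Each factor $|t_j|/|t_i-t_j|$ of $|Q_i(0)|$ grows by a factor of at most $(4r+1)/(4r-1)$. Thus $|Q_i(0)|\le3$ throughout this box, and
$$|\alpha_i(t)|\le|Q_i(0)|\sum_j|t_j|^{-1}\le32r^2 .$$
The solution of $\dot t=\alpha(t)$ starting at $t^0$ therefore stays in the box for time $\delta$. The box lies in $[-\frac12,\frac12]^{2r}$. ∎

### 4.2 Gradient control

**Lemma 4.3.** *We have $\Lambda\le256r^3\beta$ and $\mathbb EN(g)\le\lambda\sqrt k\,\Lambda$.*

*Proof.* Put $\sigma=\|N(g)\|_{L_2}$, and let $\Pi$ be the orthogonal projection onto $(\ker N)^\perp$. By (4.1),
$$4\sigma\le\|N(\lambda\Pi g)\|_{L_2}\le2\sigma+\lambda\sqrt k\,\Lambda .$$
Hence $\sigma\le\lambda\sqrt k\,\Lambda$, which proves the second claim.

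Fix $v$, and let $\psi(z)=N(v+z)-N(v)$. Its linear part is $\langle u,z\rangle$, where $u=\nabla\phi(v)$. Each $U_t\psi$ satisfies $|U_t\psi(z)-U_t\psi(z')|\le N(z-z')$. By (4.2), any coupling $(g,g')$ of two standard Gaussians therefore obeys
$$\|\langle u,g'-g\rangle\|_{L_2}\le64r^3\|N(g'-g)\|_{L_2}+128r^34^{-r}\sigma .\tag{4.3}$$

Given $Y=\xi_a+g$, draw a conditionally independent copy $\xi_a'$ of $\xi_a$, and set $g'=Y-\xi_a'$. Then $g'$ is standard Gaussian, and $g'-g=\xi_a-\xi_a'$. Since $\xi_a$ is masked,
$$\mathbb E\langle u,g'-g\rangle^2=2\,\mathbb E\operatorname{Var}(\langle u,\xi_a\rangle\mid Y)\ge\operatorname{Var}\langle u,\xi_a\rangle .$$
Apply (4.3) to this coupling and take the $\ell_2$-sum over $a$. This gives
$$|u|\le128r^3\big(\beta+4^{-r}\sqrt T\sigma\big)\le128r^3\beta+\Lambda/2,$$
by the bound on $\sigma$ and the choice of $r$. Taking the supremum over $v$ finishes the proof. ∎

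### 4.3 Simulating Gaussian noise

It remains to bound $\mathbb EN(g)$ in terms of $T$. From now on, $G$ is an independent Gaussian with covariance $r\,\mathrm{Id}$, and $U_t$ refers to this Gaussian.

The next lemma replaces a masked vector by a function of the noise alone.

**Lemma 4.4.** *Let $\xi$ be masked, with covariance $\Sigma$. There is a function $\psi:\mathbb R^n\to\mathbb R^n$ with*
$$\|\psi-\mathbb E\psi\|_{L_2}\le\sqrt n,\qquad\|\psi_1(G)-\Sigma G/r\|_{L_2}\le2^{1-r}n,$$
*such that, for every $|t|\le1$ and every bounded measurable vector field $V$,*
$$\big|\mathbb E\big\langle\xi-U_t\psi(G),\,V(t\xi+G)\big\rangle\big|\le2^{-r}\sqrt n\,\sup|V|.\tag{4.4}$$

*Proof.* Write $G=g_1+\cdots+g_r$ as a sum of independent standard Gaussians. Starting from $f_0=\xi$, define
$$b_j:=\mathbb E[f_j\mid g_1,\dots,g_j],\qquad f_{j+1}:=\mathbb E[f_j-b_j\mid g_1,\dots,g_j,\ \xi+g_{j+1}].$$
For fixed $g_1,\dots,g_j$, the difference $f_j-b_j$ is a mean-zero function of $\xi$. Since $\xi$ is masked and $\operatorname{tr}\Sigma\le n$, induction gives
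$$\|b_j\|_{L_2}\le\|f_j\|_{L_2}\le2^{-j}\sqrt n\qquad(j\ge1).$$

The variable $f_j-b_j-f_{j+1}$ has conditional mean zero given $\xi+g_{j+1}$ and all $g_l$ with $l\ne j+1$. Hence it has conditional mean zero given $\xi+G$.

Put $\psi(G):=\mathbb E[\sum_{j<r}b_j\mid G]$. The first claim follows because $b_0$ is constant. Telescoping, and using that $\xi$ is independent of the $g_j$, we get
$$e:=\mathbb E[\xi-\psi(G)\mid\xi+G]=\mathbb E[f_r\mid\xi+G],\qquad\|e\|_{L_2}\le2^{-r}\sqrt n .$$

Testing against $\xi-\mathbb E\xi+G$ gives
$$\Sigma-\mathbb E[\psi(G)G^\top]=\mathbb E\big[e\,(\xi-\mathbb E\xi+G)^\top\big].$$
This matrix has Frobenius norm at most $2^{-r}n\sqrt{r+1}$. The second claim follows, since $\psi_1(G)=\mathbb E[\psi(G)G^\top]\,G/r$.

For (4.4), write $G=tG_1+\sqrt{1-t^2}\,G_2$, where $G_1,G_2$ are independent copies of $G$. Then $t\xi+G$ is a function of $\xi+G_1$ and $G_2$, while $\mathbb E[\psi(G_1)\mid\xi,G]=U_t\psi(G)$. Now apply the bound on $e$ with $G_1$ in place of $G$. ∎

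**Lemma 4.5.** *Let $\xi$ be masked, with covariance $\Sigma$. For every $v\in\mathbb R^n$,*
$$\mathbb E\phi\big(v+G+\sqrt{2\delta}\,\Sigma^{1/2}g\big)\le\mathbb E\phi(v+G)+4r\,\mathbb EN(\xi)+2^{-r}n\Lambda .$$

*Proof.* Take $2r$ independent copies $\xi^{(i)}$ of $\xi$, and the path from Lemma 4.2. For $0\le s\le\delta$, put
$$W_s:=v+G+\sum_it_i(s)\,\xi^{(i)}+\sqrt{2(\delta-s)}\,\Sigma^{1/2}g .$$
The heat equation and Gaussian integration by parts give
$$\begin{aligned}\frac d{ds}\mathbb E\phi(W_s)&=\sum_i\alpha_i\,\mathbb E\langle\xi^{(i)},\nabla\phi(W_s)\rangle-\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2\phi(W_s)\big)\\&=\mathbb E\Big\langle\sum_i\alpha_i\xi^{(i)}-\frac{\Sigma G}r,\ \nabla\phi(W_s)\Big\rangle .\end{aligned}$$

For each $i$, condition on everything except $\xi^{(i)}$ and $G$, and use (4.4) to replace $\xi^{(i)}$ by $U_{t_i}\psi(G)$ in the first argument. Then use (4.2) to replace $\sum_i\alpha_iU_{t_i}\psi$ by $\psi_1$. Finally, compare $\psi_1(G)$ with $\Sigma G/r$. The three errors give
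$$\Big|\frac d{ds}\mathbb E\phi(W_s)\Big|\le\big(64r^32^{-r}\sqrt n+64r^34^{-r}\sqrt n+2^{1-r}n\big)\Lambda\le\frac{2^{-r}n\Lambda}\delta .$$

Thus $\mathbb E\phi(W_0)\le\mathbb E\phi(W_\delta)+2^{-r}n\Lambda$. By (4.1), deleting $\sum_it_i\xi^{(i)}$ changes each side by at most $2r\,\mathbb EN(\xi)$. ∎

*Proof of Theorem 4.1.* In view of Lemma 4.3, it suffices to prove that $\mathbb EN(g)\lesssim r^6\sqrt T\beta$.

Put $R=\lceil\lambda^2(r+1)/(2\delta)\rceil\lesssim r^5$. Apply Lemma 4.5 $R$ times for each $\xi_a$, taking $v$ to be the sum of the Gaussians already added. We obtain
$$\mathbb E\phi(G+X)\le\mathbb E\phi(G)+4rR\sum_a\mathbb EN(\xi_a)+RT2^{-r}n\Lambda,\tag{4.5}$$
where $X$ is an independent centered Gaussian with covariance at least $\lambda^2(r+1)\mathrm{Id}$.

Let $G'$ be Gaussian with covariance $(r+1)\mathrm{Id}$, so that $\mathbb E\phi(G)=\mathbb EN(G')$. The left side of (4.5) equals $\mathbb EN(\lambda G'+W)$ for an independent centered Gaussian $W$. It is at least $2\,\mathbb EN(G')$, because
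$$4N(G')\le N(2\lambda G')\le N(\lambda G'+W)+N(\lambda G'-W).$$
Hence $\mathbb EN(g)\le\mathbb EN(G')\le4rR\sqrt T\beta+\Lambda\lesssim r^6\sqrt T\beta$. ∎

## 5 Covering number bounds

**Theorem 5.1.** *Let $n\ge2$ and $1\le k\le n$. Let $N_1,\dots,N_m$ be $\theta$-gauges on $\mathbb R^n$ of rank at most $k$, and put $B:=\{x:\sum_iN_i(x)^2\le1\}$. There are weights $\tau_i>0$ with*
$$\sum_i\tau_i\lesssim n\,D_\theta(n,k)(\log n)^{17}$$
*such that, for every nonempty $I\subseteq[m]$, the pseudometric $d_I(x,y):=\max_{i\in I}N_i(x-y)/\sqrt{\tau_i}$ satisfies*
$$\int_0^\infty\sqrt{\log\mathcal N(B,d_I,t)}\,dt\lesssim\sqrt{\log(2|I|)}\,\log n .$$

*Proof.* We may assume that the gauges have no common kernel. Otherwise, append the gauges $|\langle e,x\rangle|$ for $e$ in an orthonormal basis of the kernel. This does not change the image of $B$ modulo the kernel.

Now $B$ is a compact, star-shaped neighborhood of zero. Choose a basis from $B$ with maximal absolute determinant. In this basis,
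$$[-n^{-1/\theta},n^{-1/\theta}]^n\subseteq B\subseteq[-1,1]^n.$$
After rescaling, Theorem 3.2 applies with $\rho=n^{1/\theta+1/2}$.

**One entropy level.** Fix a power of two $\ell\le n$, and use the coordinates and the masked vectors from Theorem 3.2. Put
$$\bar k:=\min\{k,n/\ell\},\qquad b_i^2:=(\log n)^{14}\sum_a\mathbb EN_i(\xi_a)^2 .$$
Since each $\xi_a$ lies in $B$, we have $\sum_ib_i^2\lesssim(n/\ell)(\log n)^{16}$. Theorem 4.1, (4.1), and Gaussian concentration give
$$N_i(v)\lesssim b_i\big(\sqrt{\bar k}+|v|\big),\qquad\mathbb P\Big(N_i(g)>C_\theta b_i\big(\sqrt{\bar k}+t\big)\Big)\le e^{-t^2/2}.\tag{5.1}$$
Recall that $B$ is covered by $e^{O(\ell)}$ Euclidean balls of radius $13\sqrt\ell$.

*Case 1: $\ell\le\bar k$.* For $|v|\le26\sqrt\ell$, rescaling and (5.1) give
$$N_i(v)\le(\ell/\bar k)^{\theta/2}N_i\Big(\sqrt{\bar k/\ell}\;v\Big)\lesssim b_i\sqrt{\bar k^{1-\theta}\ell^\theta}.$$
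This bounds the $N_i$-diameter of each ball.

*Case 2: $\ell>\bar k$.* We use the shift argument from the proof of the dual Sudakov inequality [LT11]. By (5.1), the symmetric set
$$W:=\Big\{v:N_i(v)\le C_\theta'\,b_i\sqrt{\bar k\log(2|I|)}\ \text{ for all }i\in I\Big\}$$
has Gaussian measure at least $1/2$. Symmetry implies that $v+W$ has measure at least $\frac12e^{-|v|^2/2}$.

A maximal disjoint family of such translates, with $|v|\le13\sqrt\ell$, therefore has $e^{O(\ell)}$ members. The corresponding translates of $W-W$ cover the Euclidean ball. For $i\in I$, they have $N_i$-diameter $\lesssim b_i\sqrt{\bar k\log(2|I|)}$.

**Combining the cases.** We claim that
$$\bar k^{1-\theta}\min\{\bar k,\ell\}^\theta\le D_\theta(n,k).\tag{5.2}$$
The left side is always at most $k$. It is also bounded as follows.

- If $\ell\ge\sqrt n$, it is at most $\sqrt n$.
- If $\ell\le n/k$, it is at most $n^\theta k^{1-2\theta}$.
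- If $n/k\le\ell\le\sqrt n$, it equals $n^{1-\theta}\ell^{2\theta-1}$, which is monotone in $\ell$ and so lies between these two values.

This proves (5.2). The change of monotonicity in the last case is the source of the threshold $\theta=1/2$.

**Summing over levels.** Let $\tau_i$ be $1/m$ plus the sum of $\ell\,b_i^2D_\theta(n,k)$ over all the levels $\ell$. The bound on $\sum_i\tau_i$ follows. With $a=C_\theta''\sqrt{\log(2|I|)}$, we have shown that
$$\log\mathcal N(B,d_I,a/\sqrt\ell)\lesssim\ell\qquad\text{for each power of two }\ell\le n.$$

Since $B$ is connected, the case $\ell=1$ implies $\operatorname{diam}(B,d_I)\lesssim a$. The part of the entropy integral above $a\sqrt{2/n}$ is therefore $O(a\log n)$. Below this radius, (1.2) gives $\log\mathcal N(B,d_I,t)\lesssim n\log(Ca/t)$, which contributes $O(a\sqrt{\log n})$. ∎

### 5.1 Sparsification analysis

The passage from covering numbers to sampling follows [JLLS23, JLLS24]. Constants may now depend on $L$, $c$, and $\theta$.

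*Proof of Theorem 1.2.* Put $N_i(x)=\bar h_i(A_ix)$, with $\bar h_i$ from Lemma 1.4. Let $\mathcal J$ be the set of integers $j$ with $s_{\min}\le2^j\le2s_{\max}$, and let $\Omega_j=\{F\le2^j\}$.

For each $j\in\mathcal J$, apply Theorem 5.1 to the gauges $(c/L)2^{-j/2}N_i$. Their ball $B$ contains $\Omega_j$. Let $\tau$ be the sum of the resulting weight vectors, so that
$$\|\tau\|_1\lesssim|\mathcal J|\,nD_\theta(n,k)(\log n)^{17}.$$

Sample indices $i_1,\dots,i_M$ independently with probabilities $\pi_i=\tau_i/\|\tau\|_1$, and define
$$\tilde F(x):=\sum_{l=1}^M\frac{h_{i_l}(A_{i_l}x)^2}{M\pi_{i_l}},\qquad Z_j:=\sup_{\Omega_j}|F-\tilde F|.$$
Each $Z_j$ is bounded, and $\mathbb E\tilde F=F$. By symmetrization [LT11, Lemma 6.3], $\|Z_j\|_{L_q}$ is at most twice the $L_q$ norm of the supremum of the absolute value of the same sum with random signs. That process vanishes at $x=0$, since (P2) forces $h_i(0)=0$.

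Condition on the indices. Factoring each difference of squares shows that the $L_2$ distance of the process satisfies
$$d(x,y)^2\le\frac{4\|\tau\|_1}M\,(2^j+Z_j)\max_l\frac{N_{i_l}(x-y)^2}{\tau_{i_l}},\qquad x,y\in\Omega_j .$$
Dudley's bound and Theorem 5.1, applied to the set of sampled indices, now give
$$\|Z_j\|_{L_q}\le\zeta\,\big(2^j+\|Z_j\|_{L_q}\big),\qquad\zeta\lesssim\sqrt{\frac{q\,\|\tau\|_1\log(2M)}M}\;\log n .$$

Take $q=\log(3|\mathcal J|)$. Some $M$ within the bound of Theorem 1.2 makes $\zeta\le\varepsilon/12$, and then $\|Z_j\|_{L_q}\le\varepsilon2^j/6$. By Markov's inequality and a union bound, with probability at least $2/3$ we have $Z_j\le\varepsilon2^{j-1}$ for all $j\in\mathcal J$.

Every $x$ with $s_{\min}\le F(x)\le s_{\max}$ satisfies $2^{j-1}\le F(x)\le2^j$ for some $j\in\mathcal J$. Hence $\tilde F$ is an $\varepsilon$-approximation of size at most $M$. ∎
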